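# Center-Outward Transports in the Tails: the Hill Estimator and the Measurement of Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirlant, Buitendag, del Barrio and Hallin (2019) proposed to measure tail risk in $\mathbb R^d$, $d\ge2$, through the scalar products of observations with their center-outward ranks. They left open the consistency and the asymptotic distribution of the resulting Hill estimator of the extreme value index $\gamma$. We answer both questions, starting from a pointwise inequality for monotone couplings that requires neither a density nor moments. For i.i.d. data and their random grids, the estimator based on the top $k$ of $n$ scores is consistent along every intermediate sequence whenever the norm has a regularly varying tail. Assume further a second-order tail condition with $k$ in the corresponding no-bias range, a spectral measure of dimension $m$, and $\gamma\notin\{1/2,\,1/(d+1-m)\}$. Then the Hill process has its usual Brownian limit if and only if $k=o(n^\chi)$, for an explicit exponent that changes form at $m=4$. The condition is $k=o(n^{4/(d+5)})$ for a finitely supported spectral measure. For a bounded spectral density it is $k=o(n^{2/3})$, in every dimension. The same geometry shows that the maximal tail correlation risk measure at level $p$ violates subadditivity, for sums of $d$ or more vectors, by a worst-case factor of exact order $p^{-(d-1)/(d+1)}$.

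## 1. Introduction

On the real line, the tail of a distribution is what lies beyond a high quantile. Measure transportation has given this description a meaning in $\mathbb R^d$, through the quantiles of Chernozhukov et al. (2017) and Hallin et al. (2021). Beirlant et al. (2019) used them to build a multivariate expected shortfall and an estimator of the extreme value index. Both tools depend on the fine behavior of the transport next to the boundary of the unit ball. This paper describes that behavior and draws the consequences for both.

### 1.1. Center-outward quantiles and transport scores

Throughout, $d\ge 2$. Let $\mathrm U_d$ be the spherical uniform distribution on the unit ball, whose radius and direction are independent and uniform. The center-outward quantile function $\mathbf Q_\pm$ of a random vector $X$ is the gradient of a convex function that pushes $\mathrm U_d$ to the law of $X$. It exists and is almost everywhere unique for every law (McCann 1995). We write $R=|X|$ and $\Theta=X/|X|$, with an arbitrary direction if $X=0$.

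Let $X_1,\dots,X_n$ be i.i.d. copies of $X$. The random grid of Beirlant et al. (2019) is
$$w_j=\frac{j}{n+1}\,s_j,\qquad j=1,\dots,n,$$
where the $s_j$ are i.i.d. uniform on the unit sphere and independent of the sample. The *ranks* $u_1,\dots,u_n$ are a permutation of the grid that maximizes $\sum_i\langle X_i,u_i\rangle$. The *transport scores* are $\widehat Y_i=\langle X_i,u_i\rangle$. With order statistics in decreasing order, the transport Hill estimator is
$$H_k=\frac1k\sum_{j=1}^k\log\frac{\widehat Y_{(j)}}{\widehat Y_{(k+1)}},$$
set to zero if $\widehat Y_{(k+1)}\le0$. The estimator of Hill (1975) computed from the norms is denoted by $H^R_k$.

The sequence $k=k_n$ is always *intermediate*: $k\to\infty$ and $k/n\to0$. We study the standard limit of the Hill plot. For every $\epsilon\in(0,1)$, this is the weak convergence in uniform norm
$$\Big\{\sqrt k\,\big(H_{\lceil kt\rceil}-\gamma\big)\Big\}_{\epsilon\le t\le1}\ \longrightarrow_w\ \big\{\gamma W(t)/t\big\}_{\epsilon\le t\le 1},\tag{N}$$
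where $W$ is a Brownian motion. It implies $\sqrt k(H_k-\gamma)\to_w\mathcal N(0,\gamma^2)$.

### 1.2. Tail risk measurement

Beirlant et al. (2019) motivate $H_k$ by a calculation for elliptical laws and by simulations. Their conclusion asks for its consistency and its asymptotic distribution. Multivariate Hill estimators that do not involve transport are studied by Dematteo and Clémençon (2016) and Kim and Lee (2017). Tail limits of cyclically monotone couplings are obtained by de Valk and Segers (2019) and Reber et al. (2026). Those limits require both marginals to be regularly varying, which excludes $\mathrm U_d$.

It is known that the population rank of $t\theta$ tends to the unit vector $\theta$ as $t\to\infty$ (see del Barrio et al. 2020). For regular densities, this fact and the Glivenko–Cantelli theorem of Hallin et al. (2021) offer a route to consistency. A limit distribution requires rates, and an analysis of how the largest observations compete for the outermost grid points.

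We prove that $H_k$ is consistent whenever $R$ has a regularly varying tail, with no condition on the directions. Under the second-order assumptions of Section 5, for a spectral measure of dimension $m$ and all but at most two values of $\gamma$, we prove that (N) holds if and only if $k=o(n^\chi)$. Here
$$\chi=\begin{cases}\dfrac4{d+5-m},& m\le4,\\[3mm] \dfrac{4(1+\bar\gamma m)}{(1+4\bar\gamma)(d+1)},& m\ge4,\end{cases}\qquad\bar\gamma=\min(\gamma,1/2).\tag{1.1}$$
The estimator therefore suffers from a curse of dimensionality when extremes occur in few directions, and escapes it when the spectral density is bounded.

The second tool is the *maximal tail correlation*
$$\rho_p^+(X)=\mathrm E\big[\langle U,\mathbf Q_\pm(U)\rangle\ \big|\ |U|>1-p\big],\qquad U\sim \mathrm U_d .$$
For $p=1$ it is a maximal correlation, hence subadditive. The characterization theorem of Ekeland et al. (2012) suggests that exact subadditivity is lost for $p<1$. We show that the loss is unbounded as $p\to0$, and find its order.

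Two ingredients have antecedents. The volume of caps governs random polytopes (Bárány and Larman 1988), and is the source of the exponent $d+1$ here. Monotonicity is combined with the reference mass of half-spaces in the breakdown analyses of Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024). Our argument iterates a comparison of this kind across scales, using a quantity that is almost conserved at each step.

### 1.3. Outline of the paper

Section 2 proves the geometric inequality, and Section 3 treats $\rho_p^+$. Section 4 establishes consistency, together with a range of $k$ that is valid whatever the directions. Section 5 determines the exact range (1.1).

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and, in Sections 4 and 5, on the law of $X$, unless another parameter has been fixed. The sample size is always large enough.

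## 2. Monotone couplings far from the center

### 2.1. Lifting the ball to a hemisphere

For $|u|\le1$, let $\tilde u=(u,\sqrt{1-|u|^2})$. This point lies on the closed upper hemisphere $\mathbb H\subset\mathbb R^{d+1}$, whose equator consists of the unit vectors $\theta$ of $\mathbb R^d$. For $z\in\mathbb H$, let $B(z,r)$ be the set of $u$ such that $\tilde u$ is within geodesic distance $r$ of $z$. In particular, $B(\theta,r)$ is the cap $\{u:\langle u,\theta\rangle\ge\cos r\}$ for $r\le\pi$.

Lebesgue measure lifts to surface measure times the last coordinate. The density of $\mathrm U_d$ is bounded below, and is bounded above away from the origin. Hence, for $r\le\pi$,
$$\mathrm U_d(B(z,r))\ge c\,r^{d+1},\qquad \mathrm U_d(B(\theta,r))\le C\,r^{d+1}.\tag{2.1}$$

Put $r_n=n^{-1/(d+1)}$. A uniformly chosen grid point can be coupled with $U\sim\mathrm U_d$ at distance at most $1/n$. The lifts are then within $Cn^{-1/2}=o(r_n)$. This gives three facts.

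**(G1)** For $r\ge r_n$, the bounds (2.1), multiplied by $n$, hold for the expected numbers of grid points.

**(G2)** With probability tending to one, every $B(z,r)$ with $C(\log n/n)^{1/(d+1)}\le r\le\pi$ contains at least $cnr^{d+1}$ grid points.

**(G3)** For $r_n\le r\le1$, the expected number of pairs of distinct grid points $v,v'\in B(\theta,r)$ with $|\langle v-v',\theta\rangle|\le g$ is at most $C(r/r_n)^{2d}\,r_n^{-2}(g+1/n)$.

Indeed, (G2) follows from (G1), Chernoff's bound and a union bound over nets at dyadic radii. For (G3), the expected number of choices of $v$ is at most $Cnr^{d+1}$. Given $v$, that of $v'$ is at most $Cnr^{d-1}(g+1/n)$.

A *pair* $(x,u)$, with $x=R\theta$ and $|u|\le 1$, has an *angle* $a\in[0,\pi]$, the geodesic distance from $\theta$ to $\tilde u$. Thus $\langle x,u\rangle=R\cos a$. We also put
$$\ell=R\sin(a\wedge\pi/2),\qquad\text{so that}\quad Ra/\pi\le\ell\le Ra .$$
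Primes refer to a second pair. A set of pairs is *monotone* if $\langle x,u'-u\rangle\le\langle x',u'-u\rangle$ for any two of them. The pairs $(\mathbf Q_\pm(u),u)$ form a monotone set, and so do the pairs $(X_i,u_i)$.

If $\eta$ is the distance from $\tilde u$ to $\tilde u'$, decomposing $\tilde u$ along $\tilde u'$ gives
$$\langle x',u'-u\rangle\le R'(\sin a'\sin\eta+1-\cos\eta).\tag{2.2}$$

**Lemma 2.1.** *Consider two pairs of a monotone set.*

*(i) Let $0<a\le\pi/2$ and $0<\epsilon\le1/8$. Let $z$ lie on the geodesic from $\tilde u$ to $\theta$, at distance $\epsilon a$ from $\tilde u$. If $u'\in B(z,\epsilon^{3/2}a/2)$ and $R'\le R$, then*
$$\ell'\ge R'\sin a'\ge(1-4\epsilon)\,\ell .$$

*(ii) If $a\ge a_0$ and $u'\in B(\theta,a_0/2)$, then $R'\ge\frac12(\cos\frac{a_0}2-\cos a_0)R$.*

**Proof.** (i) Write $\theta=\cos a\,\tilde u+\sin a\,e_0$ and $\tilde u'=\cos\eta\,\tilde u+\sin\eta\,e$, with unit vectors $e_0,e$ orthogonal to $\tilde u$. We have $\epsilon a/2\le\eta\le3\epsilon a/2$. Projecting $\tilde u'-z$ on the orthogonal complement of $\tilde u$ gives $|e-e_0|\le\epsilon^{3/2}a/\sin(\epsilon a)$, whence $\langle e,e_0\rangle\ge1-\epsilon$. Now
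$$\langle x,u'-u\rangle=R\big(\sin a\sin\eta\,\langle e,e_0\rangle-\cos a\,(1-\cos\eta)\big).$$
Compare with (2.2) and divide by $\sin\eta$:
$$(1-\epsilon)R\sin a\le R'\sin a'+2R\tan(\eta/2).$$
The claim follows because $2\tan(\eta/2)\le3\epsilon\sin a$.

(ii) We have $2R'\ge\langle x',u'-u\rangle\ge\langle x,u'-u\rangle\ge R(\cos\frac{a_0}2-\cos a_0)$. ∎

### 2.2. An inequality for arbitrary distributions

For a random vector $X$, define
$$\mathcal W(t)=\Big(\int_0^1\mathrm P(|X|>st)^{\frac{2}{3(d+1)}}\,s^{-1/3}\,ds\Big)^3 .$$
This function decreases to zero, and $t^2\mathcal W(t)$ is nondecreasing.

**Theorem 2.2.** *Let $(X,U)$ take its values in a monotone set $\Gamma$ of pairs. Suppose that $\mathrm P(U\in B(z,r))\ge c_0r^{d+1}$ for all $z\in\mathbb H$ and $r_*\le r\le\pi$. Then every $(x,u)\in\Gamma$ with $x\neq0$ satisfies*
$$0\le1-\frac{\langle x,u\rangle}{|x|}\le C(d,c_0)\,\big(r_*^2+\mathcal W(|x|)\big).$$

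The theorem applies with $r_*=0$ to the center-outward quantile function of any law. By (G2), it also applies to the empirical coupling.

**Proof.** We may assume $r_*>0$. Put
$$\delta(t)=\mathrm P(|X|>t)^{1/(d+1)}+r_*,\qquad\Lambda(t)=\sup\{\ell:(x,u)\in\Gamma,\ R\le t\},$$
with $\sup\emptyset=0$. Fix $K\ge1$ such that $c_0K^{d+1}>1$. Every ball of radius $K\delta(t)\le\pi$ then contains the second component of a pair with $R'\le t$.

Take a pair with $t<R\le2t$ and $a>0$, and set $\epsilon=(2K\delta(t)/a)^{2/3}$. There are three cases.

- If $a\le\pi/2$ and $\epsilon\le1/8$, Lemma 2.1(i) gives $\Lambda(t)\ge(1-4\epsilon)\ell$. Hence $\ell^{2/3}-\Lambda(t)^{2/3}\le4\epsilon\ell^{2/3}\le C(t\delta(t))^{2/3}$.
- If $a\le\pi/2$ and $\epsilon>1/8$, then $\ell\le Ra\le Ct\delta(t)$.
- If $a>\pi/2$, Lemma 2.1(ii) gives $R'>t/3$ whenever $u'\in B(\theta,\pi/4)$. So $\delta(t/3)\ge c$ and $\ell\le Ct\delta(t/3)$.

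Since $\delta$ is nonincreasing, it follows that
$$\Lambda(2t)^{2/3}\le\Lambda(t)^{2/3}+C\big(t\,\delta(t/3)\big)^{2/3}.$$
Sum over $t=2^{-j}R$, $j\ge1$, and use $\Lambda(t)\le t$. This yields
$$\Lambda(R)^{2/3}\le C\int_0^R(t\delta(t))^{2/3}\,\frac{dt}t .$$
Finally, $1-\cos a\le2(\ell/R)^2\le2(\Lambda(R)/R)^2$. ∎

## 3. Risk measurement based on the maximal tail correlation

**Theorem 3.1.** *Let $0<p\le1/2$. Any integrable random vectors $V_1,\dots,V_N$ in $\mathbb R^d$ satisfy*
$$\rho_p^+\Big(\sum_{j}V_j\Big)\le C\,p^{-\frac{d-1}{d+1}}\sum_{j}\rho_p^+(V_j).$$
*There are $d$ bounded vectors for which the left side is positive and the reverse inequality holds with $c$ in place of $C$. The constants depend only on $d$.*

**Proof.** *The example.* Let $X$ be uniform on the unit sphere with probability $p$, and zero otherwise. Its quantile function is $(u/|u|)1_{[|u|>1-p]}$, so $\rho^+_p(X)=1-p/2$.

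Split $X$ into its coordinate vectors $V_j=\langle X,e_j\rangle e_j$. The quantile function of $V_j$ is $f(\langle u,e_j\rangle)e_j$, with $f$ nondecreasing and $|f|\le1$. It vanishes outside two caps $B(\pm e_j,r)$ of mass $p/2$ each, and (2.1) gives $r\le Cp^{1/(d+1)}$. Points of these caps have directions within $r$ of $\pm e_j$. As the direction of $U$ is independent of $|U|$, we get $\rho_p^+(V_j)\le Cr^{d-1}$.

*The upper bound.* Let $\mathrm{ES}_p$ be the univariate expected shortfall, that is, the mean of the quantiles above level $1-p$. It is monotone and subadditive, and $\rho_p^+(X)\le\mathrm{ES}_p(|X|)$. Also, $\rho_p^+$ is translation invariant. So it suffices to show that every integrable $X$ satisfies, after a translation,
$$\mathrm{ES}_p(|X|)\le Cp^{-\frac{d-1}{d+1}}\varrho,\qquad\varrho=\rho_p^+(X).\tag{3.1}$$

Write $\mathbf Q_\pm=Q=\nabla\psi$, and translate so that $Q$ has Lebesgue mean zero on $\{|u|\le1/2\}$. Let $\sigma$ be the uniform law on the sphere and put $q(r)=\int\langle\theta,Q(r\theta)\rangle\,d\sigma$. This is the derivative of the spherical mean of $\psi$, so it is nonnegative and nondecreasing. Therefore
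$$\int_{1-s}^1q(r)\,dr\le2s\varrho\qquad(p\le s\le1/2).\tag{3.2}$$

Let $Q^\perp(u)$ be the component of $Q(u)$ orthogonal to $u$. For almost every $r\in(1/2,1)$ and every spherical cap $A$ of radius $2a$, we claim that
$$\int|Q(r\theta)|\,d\sigma\le Cq(r),\qquad\int_A|Q^\perp(r\theta)|\,d\sigma\le Ca\,q(r).\tag{3.3}$$
By mollification it suffices to treat smooth $\psi$. Convexity gives $\int_{|u|<r}|D^2\psi|\le\int_{|u|<r}\Delta\psi\le Cq(r)$. The Poincaré and trace inequalities in $W^{1,1}$ then give the first bound.

For the second, let $f(\theta)=\psi(r\theta)$. Its spherical Hessian is at least $-|Q(r\theta)|$ times the identity, and its spherical Laplacian has integral zero. Hence $|\nabla f|=r|Q^\perp|$ has $W^{1,1}$ norm at most $Cq(r)$ on the sphere. The Sobolev embedding into $L^{(d-1)/(d-2)}$, read as $L^\infty$ when $d=2$, and Hölder's inequality prove the claim.

Put $s=\min(1/2,p^{2/(d+1)})$, and consider a pair $(Q(u),u)$ with $|u|\le1-s$. Its angle satisfies $a^2\ge2s$. If $a>1/4$, then Lemma 2.1(ii), (3.2) and (3.3) give $R\le C\varrho$.

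If $a\le1/4$, apply Lemma 2.1(i) with $\epsilon=1/8$. The ball in that lemma lies in $B(\theta,2a)$ and has mass at least $ca^{d+1}$. Almost every $u'$ in it satisfies
$$\tfrac12R\sin a\le|Q^\perp(u')|+2a|Q(u')| .$$
This is trivial if $R'>R$. Otherwise it follows from the lemma and from $R'\sin a'\le|Q^\perp(u')|+R'\sqrt{1-|u'|^2}$. Integrating over the ball and using (3.2) and (3.3), we obtain $Ra^{d+2}\le Ca^3\varrho$.

Thus $|Q|\le C\varrho s^{-(d-1)/2}$ on $\{|u|\le1-s\}$. The integral of $|Q|$ over the remaining shell is at most $Cs\varrho$. Hence $p\,\mathrm{ES}_p(|X|)\le C\varrho\,(ps^{-(d-1)/2}+s)$, which gives (3.1). ∎

## 4. Analysis of regularly varying distributions

From now on, $\mathrm P(R>t)$ is regularly varying with index $-\alpha=-1/\gamma<0$. Let $b_k$ be the $(1-k/n)$-quantile of $R$. Classically, $R_{(k)}/b_k\to1$ and $H_k^R\to\gamma$ in probability (Mason 1982; de Haan and Ferreira 2006). Karamata's theorem gives
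$$\mathcal W(b_k)\asymp(k/n)^{2/(d+1)}\ \text{ if }\alpha<d+1,\qquad \mathcal W(b_k)\asymp b_k^{-2}\ \text{ if }\alpha>d+1 .$$

**Theorem 4.1.** *(i) For every intermediate sequence,*
$$\max_{j\le k+1}\Big|\log\frac{\widehat Y_{(j)}}{R_{(j)}}\Big|=O_P\Big(\mathcal W(b_k)+\Big(\frac{\log n}n\Big)^{\frac2{d+1}}\Big)=o_P(1).$$
*In particular, $H_k\to\gamma$ in probability.*

*(ii) If $\alpha\ne d+1$, $k=o(n^{4/(d+5)})$ and $k=o(b_k^4)$, then $\sqrt k\max_{j\le k}|H_j-H^R_j|\to0$ in probability.*

The top of the Pareto QQ plot of the scores therefore merges with that of the norms, even when no spectral measure exists.

**Proof.** Let $\xi_n$ be the supremum of the ratio of the empirical to the true survival function of $R$. Then $\mathrm P(\xi_n>\lambda)\le1/\lambda$ (Daniels 1945). Apply Theorem 2.2 to the empirical coupling. With probability tending to one, for all $t$,
$$\max_{R_i>t}\big(1-\widehat Y_i/R_i\big)\le C\Big(\xi_n^{2/(d+1)}\mathcal W(t)+(\log n/n)^{2/(d+1)}\Big).\tag{4.1}$$
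Take $t=b_k/2$, call the right side $\Delta$, and note that $\mathcal W(b_k/2)\le4\mathcal W(b_k)$. Since $\widehat Y_i\le R_i$ for every $i$, we have $(1-\Delta)R_{(j)}\le\widehat Y_{(j)}\le R_{(j)}$ for all $j\le k+1$, with probability tending to one. This proves (i), and (ii) follows. ∎

To obtain necessary conditions, we compare the scores with any variables $Z_i$ such that $\widehat Y_i\le Z_i\le R_i$. Let $H^Z_j$ be their Hill estimator, and put
$$g_i=\frac{Z_i-\widehat Y_i}{R_i},\qquad\Sigma(t)=\sum_{R_i>t}g_i,\qquad D_j=\log\frac{Z_{(j)}}{\widehat Y_{(j)}},\qquad G_j=\frac1j\sum_{l\le j}D_l .$$
Then $D_j\ge0$ and
$$H_j-H_j^Z=D_{j+1}-G_j=(j+1)(G_{j+1}-G_j).\tag{4.2}$$
Moreover, with probability tending to one,
$$\Sigma(2b_k)\le kG_k\le2\Sigma(b_k/2).\tag{4.3}$$
Indeed, $kG_k$ is at least the sum of $\log(Z_i/\widehat Y_i)$ over the $k$ largest scores, and at most that sum over the $k$ largest $Z_i$. By (4.1), both index sets lie between $\{R_i>2b_k\}$ and $\{R_i>b_k/2\}$. On the latter set, $g_i\le\log(Z_i/\widehat Y_i)\le2g_i$.

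**Lemma 4.2.** *Suppose that $H^Z$ satisfies* (N). *Suppose that, along a subsequence, there are numbers $B_n\ge ck^{-1/2}$ such that*

*(a) $\mathrm P(\Sigma(2b_k)\ge ckB_n)\ge c$;*

*(b) for each $\epsilon\in(0,1)$, $\Sigma(b_{\lceil\epsilon k\rceil}/2)\le\epsilon kB_nV_{n,\epsilon}$ with probability tending to one, where $V_{n,\epsilon}\ge0$ and $\lim_{\epsilon\to0}\limsup_n\mathrm EV_{n,\epsilon}=0$.*

*Then $H$ does not satisfy* (N).

**Proof.** Put $T=\sum_{j=\lceil\epsilon k\rceil}^{k-1}(H_j-\gamma)/(j+1)$, and define $T^Z$ likewise. By (4.2),
$$G_k=G_{\lceil\epsilon k\rceil}+T-T^Z .$$
Suppose that $H$ satisfies (N). Along a further subsequence, $(T,T^Z,G_{\lceil\epsilon k\rceil})/B_n$ converges in law, and the first two limits are centered Gaussian or zero. So the limit of $G_k/B_n$ has the same mean as the third limit. By (4.3) and Fatou's lemma, this mean is at most $2\limsup_n \mathrm EV_{n,\epsilon}$. By (4.3) and (a), it is at least $c^2$. For small $\epsilon$ this is a contradiction. ∎

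**Proposition 4.3.** *Let $\alpha<d+1$. Suppose that, for some unit vector $\theta$ and some $K<\infty$,*
$$\liminf_{t\to\infty}\mathrm P\big(\operatorname{dist}(X,\mathbb R_+\theta)\le K\mid R>t\big)>0 .$$
*If $H^R$ satisfies* (N), *then $H$ does so if and only if $k=o(n^{4/(d+5)})$.*

The condition on $X$ holds, for instance, for i.i.d. Student coordinates with fewer than $d+1$ degrees of freedom.

**Proof.** Put $B_n=(k/n)^{2/(d+1)}$. Since $b_k^{-2}=o(B_n)$, sufficiency follows from Theorem 4.1(ii).

For necessity, use Lemma 4.2 with $Z_i=R_i$. Condition (b) follows from (4.1), because $\mathrm E\xi_n^{2/(d+1)}\le C$. For (a), with probability tending to one, at least $ck$ observations with $R_i>2b_k$ have directions within $o(\sqrt{B_n})$ of $\theta$. By (G1), the cap $B(\theta,2\eta\sqrt{B_n})$ contains at most $C\eta^{d+1}k$ grid points on average. For small fixed $\eta$, Markov's inequality shows that, with probability at least $1/2$, half of these observations have angle at least $\eta\sqrt{B_n}$. This gives (a). ∎

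## 5. The exact range of asymptotic normality

### 5.1. The main theorem

**Assumption A.** There are $t_0>0$, $\tau\in(0,2]$, $m\in[0,d-1]$ and a finite nonzero measure $S$ on the unit sphere such that:

1. On $\{t\ge t_0\}$, the law of $(R,\Theta)$ is $(1+O(t^{-\tau}))\,\alpha t^{-\alpha-1}dt\,S(d\theta)$, uniformly in $\theta$.
2. For all $r\le1$ and all $\theta$, $S(B(\theta,r))\le Cr^m$, and the support of $S$ can be covered by $Cr^{-m}$ caps of radius $r$.

The second condition holds with $m=0$ if $S$ has finite support, and with $m=d-1$ if $S$ has a bounded density. Non-integer $m$ is allowed. Centered elliptical Student laws satisfy the assumption with $m=d-1$ and $\tau=2$. After rescaling $X$, we may suppose that $S$ is a probability measure, the spectral measure. Then $b_k\sim(n/k)^\gamma$.

**Theorem 5.1.** *Let Assumption A hold with $\gamma\notin\{1/2,\ 1/(d+1-m)\}$. Let $k$ be intermediate and satisfy*
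$$\sqrt k\,(k/n)^{\gamma\tau}\to0.\tag{5.1}$$
*Then* (N) *holds if and only if $k=o(n^\chi)$, with $\chi$ given by* (1.1). *If $m=d-1$, then* (N) *holds if and only if $k=o(n^{2/3})$.*

Condition (5.1) is the classical condition that removes the bias of $H^R_k$ (Hall 1982). For a centered elliptical Cauchy law it reads $k=o(n^{4/5})$. The transport shortens this range to $k=o(n^{2/3})$, whatever the dimension.

For large $m$, the scores cannot simply be compared with the norms. The discreteness of the grid already causes relative errors of order $r_n^2$, which may exceed $k^{-1/2}$. We compare each score instead with the best one that the grid offers:
$$h(\theta)=\max_j\langle w_j,\theta\rangle,\qquad Z_i=R_i\,h(\Theta_i),\qquad g_i=h(\Theta_i)-\langle u_i,\Theta_i\rangle .$$
Given the grid, the $Z_i$ are i.i.d. We call $g_i$ the *regret* of $X_i$.

Put $\kappa=d+1-m$, $\beta=\max(1,\gamma\kappa)$ and $\bar b=r_n^{-\beta}$. Note that $nr_n^m\bar b^{-\alpha}\le1$, with equality if $\gamma\kappa>1$. The regret at norm $t$ will be measured by
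$$\mathcal B(t)=\begin{cases}t^{-2/\beta},&t\le\bar b,\\ r_n^2\,(\bar b/t)^{\min(\alpha,2)},&t\ge\bar b .\end{cases}$$
Under (5.1),
$$\sqrt k\,\mathcal B(b_k)\to0\iff k=o(n^\chi).\tag{5.2}$$

To check this, first let $\gamma\kappa>1$ and put $k_0=r_n^{-m}$. Then $\mathcal B(b_k)\asymp(k/n)^{2/\kappa}$ for $k\ge k_0$, and $\mathcal B(b_k)\asymp r_n^2(k/k_0)^{2\bar\gamma}$ for $k\le k_0$. Since $\sqrt{k_0}\,r_n^2=r_n^{2-m/2}$, the threshold falls in the first range when $m\le4$ and in the second when $m\ge4$. Solving for it gives (1.1).

If $\gamma\kappa<1$, then $\mathcal B(t)=t^{-2}$ and $4\gamma/(1+4\gamma)<\min(\chi,2/3)$. Thus (5.1) implies both sides of (5.2), as well as $k=o(n^{2/3})$. Since $\chi=2/3$ for $m=d-1$ and $\gamma>1/2$, the last sentence of the theorem follows from the preceding one.

### 5.2. Localization

A *modified sample* is obtained by moving each $X_i$ along its ray, keeping its norm in the same dyadic interval $(2^l,2^{l+1}]$. Let $\bar g_i$ be the largest regret of the $i$th point over all modified samples and their optimal assignments. Then $g_i\le\bar g_i$. Also, $\bar g_i$ is measurable for the $\sigma$-field $\mathcal F$ generated by the grid, the directions and the dyadic intervals.

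**Proposition 5.2.** *There is $L\ge1$ with the following property. Fix $\theta$, a radius $r\in[r_n,1]$, and the indices of at most two observations and two grid points. There is an event $\mathcal E(\theta,r)$, depending only on the other observations and grid points, with probability at least $1-Ce^{-cr/r_n}$. On this event, every optimal assignment of every modified sample satisfies:*

*(a) A point with direction $\theta$ and norm above $Lr^{-\beta}$ has its rank in $B(\theta,r)$.*

*(b) If $u,v\in B(\theta,r)$ and $v$ is the rank of $x'=R'\theta'$, then*
$$\langle x',v-u\rangle\le4r^2\max\big(L\bar b,\ R'1_{[\theta'\in B(\theta,2r)]}\big).$$

**Proof.** We may assume that $r/r_n$ is large, since otherwise the empty event will do. Put $\lambda=Lr^{1-\beta}$. We shall arrange that
$$Ra\le\lambda\quad\text{for every matched pair with }a\ge r\text{ and }u\in B(\theta,a).\tag{5.3}$$
This implies (a). For (b), inequality (2.2) bounds the left side by $2R'r(a'+r)$. If $a'\ge r$, apply (5.3). If $a'<r$, then $\theta'\in B(\theta,2r)$.

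*The event.* For each scale $s=2^lr\le1/8$, $l\ge0$, put
$$p_s=\lambda^{-\alpha}s^{\alpha-\kappa}+(ns^{d+1})^{-1/2},\qquad\mu_s=ns^{d+1}p_s,\qquad\epsilon_s=(Kp_s)^{\frac2{3(d+1)}},$$
where $K$ is a large constant. Call an observation *$s$-large* if its original norm exceeds $\lambda/(250s)$ and its direction is within $40s$ of $\theta$.

For large $L$, the expected number of $s$-large observations is at most $C\mu_s$, with $C$ independent of $L$. By (G1), a ball of radius $\epsilon_s^{3/2}s/4$ contains at least $cK\mu_s$ grid points on average. Fix $K$ so that $cK$ is much larger than $C+1$.

The first term of $p_s$ equals $L^{-\alpha}(r/s)^{\kappa-\alpha}$ if $\alpha<\kappa$, and $L^{-\alpha}s^{\alpha-\kappa}$ if $\alpha>\kappa$. Hence $\sum_s\epsilon_s\le1/8$ once $L$ and $r/r_n$ are large. We require two things, whatever the positions of the omitted points.

- At each scale $s$, every ball of radius $\epsilon_s^{3/2}s/2$ centered within $4s$ of $\theta$ contains more grid points than there are $s$-large observations.
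- Every ball of radius $1/16$ contains more grid points than there are observations of norm above $10^{-4}L$.

At scale $s$, a net of at most $C\epsilon_s^{-3d/2}\le C\mu_s$ balls suffices, and $\mu_s\ge s/r_n$. By Chernoff's bound, the first requirement fails with probability at most $\sum_sC\mu_se^{-c\mu_s}\le Ce^{-cr/r_n}$. For large $L$, the second fails with probability at most $Ce^{-cn}$.

*The chain.* Suppose that a pair violates (5.3), so that its value $\ell_0$ of $\ell$ exceeds $\lambda/\pi$. Starting from it, we construct matched pairs with $u\in B(\theta,a)$ and $\ell\ge\ell_0/2$, whose angles at least double at each step.

Let the current angle satisfy $a\le1/8$ and $s\le a<2s$. Then $R>\lambda/(4\pi s)$. The ball of Lemma 2.1(i), with $\epsilon=\epsilon_s$, lies in $B(\theta,2a)$. It contains the rank $u'$ of an observation that is not $s$-large. There are two cases.

- If $R'\le R/8$, the lemma gives $\ell'\ge(1-4\epsilon_s)\ell$. Hence $a'\ge\ell'/R'\ge4\sin a\ge2a$.
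- If $R'>R/8$, the direction of $x'$ is more than $40s$ from $\theta$. Hence $a'>18a$ and $\ell'\ge8aR'\ge\ell$.

In both cases $u'\in B(\theta,a')$. Each scale is used at most once and $\prod_s(1-4\epsilon_s)\ge1/2$, so the bound $\ell\ge\ell_0/2$ persists.

The chain reaches a pair with $a>1/8$ and $R\ge L/(2\pi)$. Lemma 2.1(ii), with $a_0=1/8$, then contradicts the second requirement. ∎

### 5.3. The size of the regrets

**Proposition 5.3.** *For $|x|=t\ge t_0$, we have $\mathrm E[\bar g_1\mid X_1=x]\le C(\mathcal B(t)+1/n)$.*

**Proof.** Put $\theta=x/t$. A pair with angle $a$ has regret at most $a^2/2$. Proposition 5.2(a) therefore bounds the expectation by $C(t^{-2/\beta}+r_n^2)$. This settles the case $t\le2L\bar b$.

Let $t>2L\bar b$. Let $J$ be the least $j\ge0$ such that conclusions (a) and (b) hold with $r=2^jr_n\le1$. The event that no such $j$ exists contributes at most $Ce^{-c/r_n}\le C/n$.

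Suppose that $J=j$ and $\bar g_1>0$. Take an assignment that attains $\bar g_1$. Let $u$ be the rank of the first point, and let $v\ne u$ be a grid point that attains $h(\theta)$. Both lie in $B(\theta,r)$. Monotonicity, conclusion (b) and the bound $\bar g_1\le r^2$ give
$$0<\bar g_1=\langle v-u,\theta\rangle\le Cr^2\zeta$$
for at least one *candidate* $\zeta$. The candidates are $\bar b/t$ and the numbers $\min(1,R_i/t)$ for which $i\ne1$, $R_i>\bar b$ and $\Theta_i\in B(\theta,2r)$.

Thus a small positive regret forces a near tie between two grid points. Sum over the candidates and over the indices of $u$ and $v$. For fixed indices and $j\ge1$, the event $\{J=j\}$ lies in the complement of a version of $\mathcal E(\theta,r/2)$ that is independent of these points. By (G3),
$$\mathrm E[\bar g_1 1_{[J=j]}\mid X_1=x]\le Ce^{-c2^j}2^{(2d+4)j}\ \mathrm E\sum_\zeta\big(r_n^2\zeta^2+1/n\big).$$
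The expected number of candidates is at most $C2^{mj}$. Since $\alpha\ne2$,
$$\mathrm E\sum_\zeta\zeta^2\le(\bar b/t)^2+Cnr^m\int_{\bar b}^\infty\min(1,y/t)^2\,y^{-\alpha-1}dy\le C2^{mj}(\bar b/t)^{\min(\alpha,2)}.$$
Summing over $j$ completes the proof. ∎

In particular, for every intermediate $k$,
$$\mathrm E\sum_{R_i>b_k/4}\bar g_i\le Ck\big(\mathcal B(b_k)+1/n\big).\tag{5.4}$$

**Proposition 5.4.** *Let $\gamma\kappa>1$ and $\mathcal B(b_k)\ge ck^{-1/2}$. Along a subsequence, $\mathrm P\big(\Sigma(2b_k)\ge c'k\mathcal B(b_k)\big)\ge c'$ for some $c'>0$.*

**Proof.** After passing to a subsequence, one of two cases holds.

*Case 1: $b_k/\bar b\to0$.* Put $r=\eta(k/n)^{1/\kappa}$ with $\eta>0$ fixed, so that $r/r_n\to\infty$. The expected number of grid points whose lift is within $r$ of the support of $S$ is at most $Cnr^\kappa=C\eta^\kappa k$. On the other hand, $(2^{-\alpha}+o_P(1))k$ observations have $R_i>2b_k$.

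For small $\eta$, with probability at least $1/2$, half of these observations therefore have angle $a_i>r$. Now $g_i=(1-\cos a_i)-(1-h(\Theta_i))$, and (G1) gives $\mathrm E(1-h(\theta))\le Cr_n^2$. On that event, $\Sigma(2b_k)\ge ckr^2-O_P(kr_n^2)$, as required.

*Case 2: $b_k\ge c\bar b$.* Then $k=O(r_n^{-m})$, so $m>0$. We look for a large observation that is almost indifferent between two grid points, next to another that clearly prefers one of them.

Cover the support of $S$ by $Cr_n^{-m}$ caps of radius $r_n/2$, and discard those with mass below a small multiple of $r_n^m$. Using also the upper bound on $S$, we find $c_1\in(0,1)$ such that
$$S\big(B(\theta,r_n)\setminus B(\theta,c_1r_n)\big)\ge cr_n^m$$
for all $\theta$ in a set of $S$-measure at least $1/2$.

Let $K\ge5$ and $M>L^2$ be constants to be chosen, and put $b=\max(b_k,M\bar b)\asymp b_k$. Set $t=b$ if $\alpha<2$, and $t=M\bar b$ if $\alpha>2$. Finally, put
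$$p=(\bar b/t)^\alpha=nr_n^mt^{-\alpha},\qquad\zeta=\frac{c_1t}{32\,b}.$$
In both cases $r_n^2\zeta^2p\asymp\mathcal B(b_k)\ge ck^{-1/2}$. Consequently
$$n\zeta r_n^2\to\infty,\qquad\zeta/r_n^{d-1}\to\infty,\qquad k\zeta p\to\infty.\tag{5.5}$$

Call an index $l$ *contested* if $2b<R_l\le4b$ and there are an index $i\neq l$ and grid points $v,v'$ such that:

1. $R_i>t$ and $\Theta_i\in B(\Theta_l,r_n)\setminus B(\Theta_l,c_1r_n)$.
2. $v,v'\in B(\Theta_l,4r_n)$, with $\zeta r_n^2\le\langle v-v',\Theta_l\rangle\le2\zeta r_n^2$ and $\langle v-v',\Theta_i\rangle\ge c_1r_n^2/2$.
3. No other grid point lies in $B(\Theta_l,8r_n)$. No other observation with direction in $B(\Theta_i,2Kr_n)$ has norm above $\sqrt M\,\bar b$. The event $\mathcal E(\Theta_i,Kr_n)$ that omits $X_l,X_i,v,v'$ occurs.

Given $X_l,X_i,v,v'$, the first requirement in 3 has probability at least some $c_2>0$, by (G1). Choose $K$ so that the last one fails with probability at most $c_2/4$. Then choose $M$ so that the second fails with probability at most $CK^mM^{-\alpha/2}\le c_2/4$, and so that $c_1M>16K^2\sqrt M$.

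*A contested index has $g_l\ge\zeta r_n^2$.* It suffices to show that $u_l\ne v$. Suppose that $u_l=v$. Give $v$ to $X_i$ and $v'$ to $X_l$. If $u_i\ne v'$, also give $u_i$ to the former owner of $v'$.

By 2 and 3, the score of $X_i$ rises by at least $c_1tr_n^2/2$. That of $X_l$ falls by at most $8b\zeta r_n^2=c_1tr_n^2/4$. By Proposition 5.2, $u_i\in B(\Theta_i,Kr_n)$, and the third score falls by at most $4K^2r_n^2\sqrt M\,\bar b<c_1tr_n^2/4$. This contradicts optimality.

*The number $N$ of contested indices.* For $\Theta_l$ in the set found above, the expected number of indices $i$ satisfying 1 is at least $cp$. Write $\Theta_i=\cos\omega\,\Theta_l+\sin\omega\,e$. Condition 2 holds for $v=(1-s)\Theta_l+y$ and $v'=(1-s')\Theta_l+y'$ whenever $y,y'\perp\Theta_l$ and
$$|y-r_ne|\le\frac{r_n}2,\quad|y'+r_ne|\le \frac{r_n}2,\quad 2\le \frac s{r_n^2}\le3,\quad\zeta\le\frac{s'-s}{r_n^2}\le2\zeta .$$
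The expected number of such pairs is at least $c\zeta$. Here (5.5) makes negligible both the displacement $1/n$ of Section 2.1 and the probability $O(r_n^{d-1})$ carried by a single grid index. The witnesses $(i,v,v')$ are unique by 3, so $\mathrm EN\ge ck\zeta p$.

Two contested indices whose directions are more than $8r_n$ apart involve disjoint sets of observations and grid points. By independence and (G3), the expected number of such pairs is at most $C(k\zeta p)^2$. By 3, each contested index has at most two contested indices within $8r_n$, itself included. Hence $\mathrm EN^2\le2\mathrm EN+C(k\zeta p)^2$.

By (5.5) and the Paley–Zygmund inequality, $N\ge ck\zeta p$ with probability at least $c$. On that event, $\Sigma(2b_k)\ge N\zeta r_n^2\ge ck\mathcal B(b_k)$. ∎

### 5.4. Proof of Theorem 5.1

*The variables $Z_i$.* By (G2), we may condition on a grid with $1/2\le h\le1$. Assumption A then gives
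$$\mathrm P(Z_i>y)=c_ny^{-\alpha}(1+O(y^{-\tau})),\qquad c_n=\int h^\alpha\,dS,$$
uniformly over such grids. By the quantile transformation and (5.1),
$$\log Z_{(j)}=\gamma\log c_n+\gamma E_{(j)}+o_P(k^{-1/2})\qquad\text{uniformly in }j\le2k,$$
where the $E_i$ are i.i.d. standard exponential. The variables $j(E_{(j)}-E_{(j+1)})$ are also i.i.d. standard exponential. Donsker's theorem shows that $H^Z$ satisfies (N). Chernoff's bound and a union bound show that, for fixed $\epsilon,\eta>0$, with probability tending to one,
$$\max_{\epsilon k\le j\le k+1}\log\frac{Z_{(j)}}{Z_{(j+\lceil\eta\sqrt k\rceil)}}\le\frac{2\gamma\eta}{\epsilon\sqrt k}.\tag{5.6}$$

*Necessity.* Suppose that $k$ is not $o(n^\chi)$. By (5.2) and its proof, $\gamma\kappa>1$, and $B_n=\mathcal B(b_k)\ge ck^{-1/2}$ along a subsequence. Proposition 5.4 gives condition (a) of Lemma 4.2. Condition (b) follows from (5.4), since $\mathcal B(b_{\lceil\epsilon k\rceil})\le C\epsilon^c\mathcal B(b_k)$. So (N) fails.

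*Sufficiency.* Let $k=o(n^\chi)$ and fix $\epsilon$. By (5.2) and (5.4),
$$\sum_{R_i>b_k/4}\bar g_i=o_P(\sqrt k).\tag{5.7}$$
By (4.3), $\max_{\epsilon k\le j\le k}G_j\le G_k/\epsilon=o_P(k^{-1/2})$. In view of (4.2), it remains to prove the same for $D_j$, $\epsilon k\le j\le k+1$.

Put $A=2\epsilon^{-\gamma}$. For $y\in[b_k/2,Ab_k]$, let $N(y)=\#\{i:\widehat Y_i\le y<Z_i\}$. By (4.1), with probability tending to one, every index counted here satisfies
$$b_k/2<R_i\le2Ab_k,\qquad y<R_ih(\Theta_i)\le y+2Ab_k\,\bar g_i .$$
Given $\mathcal F$, the norms are independent and the $\bar g_i$ are fixed. Each norm whose dyadic interval meets $[b_k/2,2Ab_k]$ has conditional density at most $C/b_k$.

Divide the range of $y$ into $O(k)$ intervals of length at most $b_k/k$. On each of them, $\sup N(y)$ is bounded by a sum of conditionally independent indicators. By (5.7), its conditional mean is at most
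$$C\sum_{R_i>b_k/4}(\bar g_i+1/k)=o_P(\sqrt k).$$
Chernoff's bound and a union bound give $N^*=\sup_yN(y)=o_P(\sqrt k)$.

With probability tending to one, $y=\widehat Y_{(j)}$ lies in $[b_k/2,Ab_k]$ for all the indices $j$ concerned. At most $j-1+N^*$ of the $Z_i$ exceed this $y$, so $Z_{(j+N^*)}\le\widehat Y_{(j)}\le Z_{(j)}$. Since $\eta$ is arbitrary in (5.6), we conclude that $\max_jD_j=o_P(k^{-1/2})$. ∎

Beirlant et al. (2019) average the ranks over a fixed number of independent grids. Theorem 4.1, Proposition 4.3 and Theorem 5.1 hold for that version too, with $h$, $g_i$ and $\bar g_i$ replaced by their averages. The upper bounds apply to each grid. The lower bounds lose only a constant factor, because regrets are nonnegative.

## 6. Conclusion

The transport Hill estimator is consistent under regular variation of the norm alone. Under the assumptions of Theorem 5.1, the range of $k$ in which its plot has the standard Gaussian behavior is set by the competition among extremes for the outermost grid points. This range does not shrink with $d$ when the spectral density is bounded, but it does when extremes concentrate on a few directions. The same crowding makes the maximal tail correlation assign too little risk to one-dimensional positions, which causes its unbounded failure of subadditivity.

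Theorem 5.1 does not cover $\gamma=1/2$ or $\gamma=1/(d+1-m)$. The necessity statements concern the process limit (N), and we have not identified the limit law of a single $H_k$ when $k$ is of the critical order $n^\chi$.

## Bibliography

Avella-Medina, M. and González-Sanz, A. (2024). On the breakdown point of transport-based quantiles. To appear in *Bernoulli*.

Bárány, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 274–291.

Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Annals of Statistics*, 45, 223–256.

Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads. I. *Proceedings of the Royal Society A*, 183, 405–435.

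de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

del Barrio, E., González-Sanz, A., and Hallin, M. (2020). A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. *Journal of Multivariate Analysis*, 180, 104671.

Dematteo, A. and Clémençon, S. (2016). On tail index estimation based on multivariate data. *Journal of Nonparametric Statistics*, 28, 152–176.

de Valk, C. and Segers, J. (2019). Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.

Ekeland, I., Galichon, A., and Henry, M. (2012). Comonotonic measures of multivariate risks. *Mathematical Finance*, 22, 109–132.

Hall, P. (1982). On some simple estimates of an exponent of regular variation. *Journal of the Royal Statistical Society B*, 44, 37–42.

Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Annals of Statistics*, 49, 1139–1165.

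Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics*, 3, 1163–1174.

Kim, M. and Lee, S. (2017). Estimation of the tail exponent of multivariate regular variation. *Annals of the Institute of Statistical Mathematics*, 69, 945–968.

Mason, D.M. (1982). Laws of large numbers for sums of extreme values. *Annals of Probability*, 10, 754–764.

McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, 80, 309–323.

Paindaveine, D. and Passeggeri, R. (2024). On the robustness of semi-discrete optimal transport. Preprint.

Reber, A., Sabourin, A., Segers, J., and de Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.
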